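# How Much Overlap Does Adversarial Covariate Balancing Need? Minimax Rates for DeepMatch under Overlap of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adversarial covariate balancing when the treated and control populations need not overlap. The known guarantee for DeepMatch, an error of order $n^{-1/2}+\mathfrak R_n$, assumes strict overlap and a correct propensity network. We drop the propensity model and ask only that the ROC curve of every ensemble of $k$ discriminators lie below a line with bounded slope and intercept $\delta$. This can hold when treatment is a function of the covariates and no Riesz representer exists. We show that regression-adjusted DeepMatch then has error of order $n^{-1/2}+\rho+\sqrt{\rho/k}+\delta$, where $\rho$ is the Rademacher complexity of the outcome class or a localized version of it. This rate is minimax optimal over classes of that complexity. In particular, overlap of order $k=\sqrt n$ recovers the strict-overlap rate $n^{-1/2}+\rho$ for every class, and no smaller order does.

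## 1 Introduction

An observational comparison is informative only if the controls resemble the treated. This is usually formalized as strict overlap: the probability of treatment given the covariates is bounded away from one. The richer the covariates, the less credible this becomes (D'Amour et al., 2021). If a record contains the whole scan that a physician saw, for example, then the treatment may simply be a function of the record.

DeepMatch (Kallus, 2018) was designed for such covariates. It trains a weighting network against a discriminator from a class $\mathcal F$. Its main guarantee (Thm. 8 there) is that the weighted estimate of the average effect on the treated satisfies
$$\hat\tau-\tau=O_p\big(\mathfrak R_n(\mathcal F)+n^{-1/2}\big),\tag{1.1}$$
where $\mathfrak R_n$ is the Rademacher complexity. Besides a correct outcome model, this requires strict overlap, a weighting network that can represent the true propensity odds, and positive penalties on both players.

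In this paper we remove these three requirements and determine how much overlap is needed. We assume overlap only on the level sets of ensembles of $k$ discriminators, up to a slack $\delta$. The bound (1.1) then holds with the extra terms $k^{-1/2}+\delta$ (Thm. 3). With capped weights and a regression adjustment, the error is of order
$$n^{-1/2}+\rho+\sqrt{\rho/k}+\delta\tag{1.2}$$
(Thm. 4). Here $\rho$ can be $\mathfrak R_n$, a squared critical radius, or, with no penalties at all, $p\log n/n$ for networks of pseudo-dimension $p$. No estimator can improve any term of (1.2) in the worst case over classes (Thm. 6). Thus the strict-overlap rate $n^{-1/2}+\rho$ survives exactly when $k\gtrsim\min(n\rho,1/\rho)$ and $\delta$ is at most of the order of that rate.

### 1.1 Related Literature

Several results sharpen (1.1). Hirshberg & Wager (2021) prove efficiency of augmented minimax weights over Donsker classes, and J. Kong (2025) does so without augmentation. I. Kong et al. (2023) prove consistency without a propensity model. The strongest general rate we know is that of Gu et al. (2026): $n^{-1/2}$, plus the approximation error, plus the squared critical radius of a possibly nonconvex outcome class. They prove it optimal for the partially linear model and extend the upper bound to linear functionals; see also Gu (2026) and Hu & Simchi-Levi (2026). These analyses rely on exact population weights, that is, on a Riesz representer. Our Thm. 4 reaches the same well-specified rate where none exists, and gives the optimal rate when $k$ is too small for that.

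Other work relaxes overlap through the outcome model. Armstrong & Kolesár (2021) and Bruns-Smith & Feller (2022) treat estimators linear in the outcomes, whose worst-case bias is the same for a class and its convex hull. Comparing two laws on pairs of hypotheses, as in Ben-David et al. (2010), transfers prediction error, which corresponds to $k=1$ in (1.2). Clivio et al. (2026) measure overlap in a single representation that is sufficient for adjustment. The cost of nonconvexity for linear functionals was shown by Cai & Low (2004) and, in sparse regression, by Cai & Guo (2017). Our lower bounds use the same mixture method.

Our overlap condition is a form of Impagliazzo's *pseudodensity* (see Impagliazzo & McGuire, 2021). Thm. 1 is a variance-sensitive version of the dense model theorem (Green & Tao, 2008; Reingold et al., 2008). The usual version has error of order $k^{-1/2}$, which Zhang (2011) showed to be optimal. We follow the boosting proof of Barak et al. (2009) and Zhang (2011), keeping a second-order term as in Cesa-Bianchi et al. (2007). Cranko & Nock (2019) also build densities by boosting discriminators. We control sampling error with the offset symmetrization of Liang et al. (2015).

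## 2 Weighting Estimators and the Discriminative Distance

### 2.1 Estimating the Effect on the Treated

We observe $n\ge3$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=Y(T)$. Let $\pi=\mathbb P(T=1)\in(0,1)$, $\mathcal T_t=\{i:T_i=t\}$ and $n_t=|\mathcal T_t|$. Let $P$ and $Q$ be the laws of $X$ given $T=0$ and $T=1$, with empirical versions $P_n$ and $Q_n$. We write $Ph=\int h\,dP$. The target is $\tau=\mathbb E[Y(1)-Y(0)\mid T=1]$.

**Assumption 1.** $\mathbb E[Y(0)\mid X,T]=f_0(X)$. Also, $\operatorname{Var}(Y\mid X,T=0)\le\sigma^2$ and $\mathbb E[(Y-f_0(X))^2\mid T=1]\le\sigma^2$.

Let $\mathcal W$ be the set of probability vectors on $\mathcal T_0$, and let $P_Wh=\sum_{i\in\mathcal T_0}W_ih(X_i)$. These are Kallus's weights divided by $n_1$. Given a regression estimate $\hat f$, define
$$\hat\tau_{W,\hat f}=\frac1{n_1}\sum_{i\in\mathcal T_1}\big(Y_i-\hat f(X_i)\big)-\sum_{i\in\mathcal T_0}W_i\big(Y_i-\hat f(X_i)\big).$$
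The choice $\hat f=0$ gives the plain weighted estimator in (1.1). If a group is empty, we set the estimate, the weights and the distance below to zero.

### 2.2 The DeepMatch Weights

Let $\mathcal F\ni0$ be a class of functions into $[-1,1]$, not necessarily convex. With $\ell(z)=\log(2/(1+e^{-z}))$ and $\psi\ge0$, the squared discriminative distance is
$$\mathrm{DD}^2_\psi(W)=\sup_{f\in\mathcal F,\,t\in\mathbb R}\Big\{Q_n\ell(tf)+P_W\ell(-tf)-\frac\psi2t^2\Big\}\in[0,2\log2].\tag{2.1}$$
Let $\mathcal V\subseteq\mathcal W$ be the set of vectors available to the weighting player, and let $\lambda\ge0$. The DeepMatch weights $W^*$ minimize
$$\mathrm{DD}_\psi^2(W)+\lambda\|W\|_2^2$$
over $\mathcal V$, to within $1/n$. Both $\mathcal V$ and $W^*$ depend only on the covariates and treatments. This optimality property is the one used in the proof of (1.1). We assume throughout that suprema and minimizers are measurable.

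We use two measures of complexity. With independent uniform signs $\xi_i$, let
$$\mathfrak R_n^2(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big(\frac1n\sum_{i=1}^n\xi_if(X_i)\Big)^2,$$
and abbreviate $\mathfrak R_n=\mathfrak R_n(\mathcal F)$. By bounded differences, this is within $O_p(n^{-1/2})$ of the empirical complexity in (1.1).

Let $p\in[1,\infty]$ bound the pseudo-dimension of $\{tf:f\in\mathcal F,\ t\in\mathbb R\}$. For ReLU networks with $m$ parameters and $L$ layers one can take $p=O(mL\log m)$, however large the parameters are (Bartlett et al., 2019).

## 3 A Discriminative Model of Overlap

The discriminator $tf$ predicts treatment with probability $(1+s)/2$, where $s=\tanh(tf/2)$. We call $s$ a *score* and write $\mathcal S$ for the set of all scores.

**Definition 1.** Let $B\ge2$ and $\delta\in[0,1]$. *Overlap of order $k$* holds with constants $(B,\delta)$ if
$$Q(A)\le B\,P(A)+\delta\tag{3.1}$$
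for every set $A=\{s_1+\dots+s_k>c\}$ with $s_j\in\mathcal S$ and $c\in\mathbb R$. It holds *strongly* if (3.1) is true for every event determined by a representation $\Phi=(f_1,\dots,f_k)\in\mathcal F^k$.

In words, a classifier that averages $k$ discriminators has a true positive rate of at most $B$ times its false positive rate, plus $\delta$. Since $0\in\mathcal S$, order $k$ implies all smaller orders. Strict overlap means that $dQ/dP\le B$ for some $B$. It implies strong overlap of every order with $\delta=0$.

### 3.1 An Example with Deterministic Treatment

**Example 1.** Let $X$ be a binary image with $d$ pixels. Let $P$ be uniform on images with $d/2$ lit pixels and $Q$ uniform on images with $(1+\eta)d/2$ lit pixels, where both counts are integers and $\eta>0$. Brightness then determines treatment.

Consider $m\le1/(2\eta)$ pixels, so that $m\le d/4$. The likelihood ratio of a pattern on them is a product of $m$ factors. A lit pixel contributes at most $1+(\eta d/2)/(d/4)$ and a dark pixel at most $1$. The ratio is thus at most $(1+2\eta)^m\le e$. If each member of $\mathcal F$ reads at most $q$ pixels, strong overlap of order $\lfloor1/(2q\eta)\rfloor$ holds with constants $(e,0)$.

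Yet $h(x)=\sum_jx_j-d/2$ vanishes $P$-almost surely and has $Qh>0$. So if the span of $\mathcal F$ contains the constants and the pixel values, then no function $w$, even a signed one, satisfies $P(wf)=Qf$ for all $f\in\mathcal F$.

### 3.2 Existence of a Balancing Network

Exact weights may not exist, but good approximate weights do. They can be taken from the class
$$\mathcal G_k=\Big\{\min\Big(\log B,\ c+\tfrac15\textstyle\sum_{j=1}^ks_j\Big):c\in\mathbb R,\ s_j\in\mathcal S\Big\},$$
whose members consist of $k$ discriminators followed by one ReLU unit.

**Theorem 1.** *Under overlap of order $k$, there is $g\in\mathcal G_k$ such that $w=e^g$ satisfies $Pw=1$ and*
$$Qs-P(ws)\le\frac18P(ws^2)+\frac{5\log B}k+2\delta\|s\|_\infty\qquad\text{for all }s\in\mathcal S.\tag{3.2}$$

The logistic loss has enough curvature to absorb the quadratic term. For $\delta=0$, a function of root mean square $r$ is therefore left with an imbalance of order $r/\sqrt k$, rather than $1/\sqrt k$. A regression adjustment makes $r$ small.

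## 4 Theoretical Characterization of DeepMatch

Call a weight vector *capped* if $\max_iW_i\le2B/n_0$, and call $\mathcal V$ capped if all its members are. Call $\mathcal V$ *admissible* if it contains every capped vector of the form $W_i\propto e^{g(X_i)}$ with $g\in\mathcal G_k$.

Admissibility concerns only the architecture and says nothing about the propensity score. The set of all capped vectors is admissible for every $k$, so with that choice neither $k$ nor $\delta$ needs to be known.

Throughout this section, Asn. 1 and overlap of order $k$ hold, and $\mathcal V$ is admissible. Constants $C$ depend only on $B$, $\pi$, $\sigma$ and the number $\Gamma$ below, unless stated otherwise. Everything else may vary with $n$. Reading division by zero as $\infty$, put
$$\varepsilon^2=\frac1n+\min\Big(\frac{\mathfrak R_n^2}\psi,\frac{p\log n}n\Big),\qquad D^2=\varepsilon^2+\frac1k+\min\Big(\delta,\frac{\delta^2}\psi\Big).$$

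### 4.1 From Balance to Error

**Theorem 2.** *For all $\psi,\lambda\ge0$,*
$$\mathbb E\big[\mathrm{DD}_\psi^2(W^*)+\lambda\|W^*\|_2^2\big]\le C(D^2+\lambda/n).$$

This bound controls the estimation error. No sample splitting is needed.

**Theorem 3.** *Suppose that $f_0-\hat f\in\Gamma\mathcal F$ for a constant $\Gamma>0$.*

*(a) If $\psi,\lambda>0$, then, with $C$ depending also on $\psi$ and $\lambda$,*
$$\mathbb E|\hat\tau_{W^*,\hat f}-\tau|\le C\big(n^{-1/2}+\mathfrak R_n+k^{-1/2}+\delta\big).$$

*(b) If $\mathcal V$ is capped and $\mathbb E\frac1n\sum_{i\in\mathcal T_0}(\hat f-f_0)^2(X_i)\le r^2$, then for all $\psi,\lambda\ge0$,*
$$\mathbb E|\hat\tau_{W^*,\hat f}-\tau|\le C\Big(n^{-1/2}+\delta+\big(r+\sqrt\psi+\varepsilon\big)\big(D+\sqrt{\lambda/n}\big)\Big).$$

Part (a) with $\hat f=0$, $k=n$ and $\delta=0$ gives (1.1) with neither strict overlap nor a propensity model.

Part (b) tolerates misspecification. If a fixed function $f^*$ replaces $f_0$ in the two hypotheses on $\hat f$, the bound grows by $C(P+Q)|f_0-f^*|$. This is because the additional error is at most $(Q_n+2BP_n)|f_0-f^*|$.

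### 4.2 The Rate with Regression Adjustment

Let $\mathcal M$ be an outcome model consisting of functions into $[-1,1]$, and take
$$\mathcal F=\{\alpha(m-m'):m,m'\in\mathcal M,\ 0\le\alpha\le\tfrac12\}.\tag{4.1}$$
Then $\mathfrak R_n(\mathcal F)\le\mathfrak R_n(\mathcal M)$. The following is our main result.

**Theorem 4.** *Suppose that $|Y|\le1$ and $f_0\in\mathcal M$. Let $\hat f$ be a least squares fit over $\mathcal M$ to the controls, let $\mathcal V$ be capped, and let $\lambda\in[0,1]$. Then*
$$\mathbb E|\hat\tau_{W^*,\hat f}-\tau|\le C\Big(n^{-1/2}+\rho+\sqrt{\rho/k}+\delta\Big)$$
*in each of the following cases:*

*(i) $\psi=\rho\ge\max(\mathfrak R_n,1/n)$.*

*(ii) $\psi=0$ and $\rho=p\log n/n$.*

*(iii) $\psi=\rho\ge\max(\delta,\log n/n)$, the critical-radius inequality $\mathfrak R_n(\{f\in\mathcal F:\mathbb Ef(X)^2\le\rho\})\le\rho$ holds, and the supremum in (2.1) is restricted to those $f$ with $\frac1n\sum_if(X_i)^2\le\rho$.*

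If $k\ge\sqrt n$, then $\sqrt{\rho/k}\le n^{-1/2}+\rho$, so the third term is absorbed. For $\delta=0$, case (i) then gives the rate (1.1), and case (iii) gives the well-specified rate of Gu et al. (2026).

Case (ii) covers the unpenalized discriminator that Kallus (2018) uses in experiments and that (1.1) excludes. It gives the root-$n$ rate whenever $p\log n\lesssim\min(k,\sqrt n)$ and $\delta\lesssim n^{-1/2}$.

In Example 1, take networks of bounded size on freely chosen pixels, with $d$ polynomial in $n$. Then $p=O(\log n)$, and the root-$n$ rate holds for brightness gaps $\eta$ as large as $1/\log^2n$.

### 4.3 The Leading Variance

Under strong overlap with $\delta=0$, let $w_\Phi$ be the density of $Q$ with respect to $P$ on $\sigma(\Phi)$. Put $V_k=\sup_{\Phi\in\mathcal F^k}Pw_\Phi^2\le B$. In the terminology of Clivio et al. (2026), this is the largest overlap divergence of such a representation.

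**Theorem 5.** *In the setting of Thm. 4(ii), suppose that overlap is strong with $\delta=0$, that $\operatorname{Var}(Y\mid X,T=0)\le\sigma_0^2\le1$, and that $p\log n=o(\min(k,\sqrt n))$. Let $\mathcal V$ be the set of all capped vectors, and now take $\lambda=\sqrt nD/\varepsilon$. Then $\hat\tau_{W^*,\hat f}-\tau=U_n+\Delta_n$, where $\mathbb E|\Delta_n|=o(n^{-1/2})$, $\mathbb EU_n=0$, and*
$$n\,\mathbb EU_n^2\le\frac{\operatorname{Var}(Y-f_0(X)\mid T=1)}\pi+\frac{\sigma_0^2V_k}{1-\pi}+o(1).$$

With strict overlap and constant control variance $\sigma_0^2$, the nonparametric efficiency bound of Hahn (1998) is the same expression with $P(dQ/dP)^2$ in place of $V_k$. By Jensen's inequality, $V_k$ is never larger.

## 5 Lower Bounds

In this section $\pi=1/2$, $|Y|\le1$, Asn. 1 holds with $f_0\in\mathcal M$, and $\mathcal F$ is given by (4.1). All constants are absolute.

**Theorem 6.** *There are $c,C_0>0$ with the following property. For all $k\ge1$, $\delta\in[0,1]$ and $\rho\in[C_0/n,1]$, there are a class $\mathcal M$ with $p\le n\rho$ and a family of laws such that:*

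- *every law has strong overlap of order $k$ with constants $(2,\delta)$, and has $\mathfrak R_n\le\max(\rho,\sqrt{\delta/n})$;*
- *every estimator satisfies $\mathbb E|\hat\tau-\tau|\ge c\,(n^{-1/2}+\rho+\sqrt{\rho/k}+\delta)$ under some law of the family.*

The maximum equals $\rho$ when $\rho\ge n^{-1/2}$ or $\delta\le\rho$. In these ranges, cases (i) and (iii) of Thm. 4 are optimal up to constants. Case (ii) is optimal up to a factor $\log n$. Taking $\rho=n^{-1/2}$ shows that the order $\sqrt n$ cannot be lowered.

The new term also appears, up to logarithms, for small fully connected networks with Gaussian covariates.

**Theorem 7.** *Let $d\le n$. Let $\mathcal M$ consist of all ReLU networks on $\mathbb R^d$ with one hidden layer of four units, with outputs clipped to $[-1,1]$. Let $P=N(0,I_d)$ and $Q=N(0,(1-\eta)I_d)$, where $\eta=1/(6\sqrt{k\log n})$. Then strong overlap of order $k$ holds with constants $(2,1/n)$. Even with $P$ and $Q$ known, every estimator has worst-case mean absolute error at least $c\sqrt{d/(nk\log n)}$.*

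Finally, the term $k^{-1/2}$ in Thm. 3(a) cannot be removed by choosing better weights. The regression adjustment is therefore needed.

**Proposition 8.** *For $k\le n$, there are a class $\mathcal M$ with $p\le C\log n$ and a pair $(P,Q)$ having overlap of order $k$ with constants $(4,0)$, such that the following holds. For any $W\in\mathcal W$ chosen from the covariates and treatments, $\mathbb E|\hat\tau_{W,0}-\tau|\ge1/(16\sqrt k)$ for some $f_0\in\mathcal M$.*

## 6 Conclusions

Given an outcome model, DeepMatch needs overlap only as far as an ensemble of its own discriminators can test it. As the ensemble grows, the minimax error falls from the prediction error $\sqrt\rho$ to the strict-overlap rate $n^{-1/2}+\rho$. Like (1.1), our results concern solutions of the game and not the dynamics of training. We have not optimized the dependence on $B$.

## 7 Proofs

*Proof of Thm. 1.* Let $\mathcal D=\{u:0\le u\le B,\ Pu=1\}$. For bounded $G$, let $w_G=\min(B,e^{G+c})$, where $c$ is chosen by continuity so that $Pw_G=1$. Put $\Psi(G)=P[w_G(G-\log w_G)]$, so that $\Psi(0)=0$.

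The function $G+c-\log w_G$ is nonnegative, and it vanishes unless $w_G=B$. Hence $P[(u-w_G)(G+c-\log w_G)]\le0$ for $u\in\mathcal D$. Since $P(u-w_G)=0$, this gives
$$P(uG)\le\Psi(G)+P(u\log w_G)\le\Psi(G)+\log B.\tag{7.1}$$
For bounded $h$, take $u=w_{G+h}$ in the first inequality and apply Jensen's inequality:
$$\Psi(G+h)-\Psi(G)\le P\Big[u\log\frac{w_Ge^h}u\Big]\le\log P(w_Ge^h).$$
Also, $e^{z/5}\le1+z/5+z^2/40$ on $[-1,1]$. So for $w\in\mathcal D$ and $s\in\mathcal S$,
$$\log P(we^{s/5})\le\tfrac15\big[P(ws)+\tfrac18P(ws^2)\big].\tag{7.2}$$

Suppose the theorem is false. Start from $G_0=0$. For $j=1,\dots,k$, the function $\log w_{G_{j-1}}$ lies in $\mathcal G_k$, so some $s_j$ violates (3.2) for $w_{G_{j-1}}$. Set $G_j=G_{j-1}+s_j/5$. The last two displays give
$$\Psi(G_j)-\Psi(G_{j-1})<\tfrac15Qs_j-\frac{\log B}k-\tfrac25\delta\|s_j\|_\infty.$$
Write $G=G_k$ and $M=\frac15\sum_j\|s_j\|_\infty$, so that $|G|\le M$. Summing over $j$,
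$$QG>\Psi(G)+\log B+2\delta M.$$

Now choose $q$ with $P(G>q)\le1/B\le P(G\ge q)$. Let $u\in\mathcal D$ equal $B$ on $\{G>q\}$, zero on $\{G<q\}$, and a suitable constant on $\{G=q\}$. For every $c$,
$$P(u\mathbf 1\{G>c\})=\min\big(1,BP(G>c)\big)\ge Q(G>c)-\delta$$
by (3.1). Integrating over $c\in[-M,M]$ gives $QG\le P(uG)+2\delta M$. Together with (7.1), this is a contradiction. □

The remaining upper bounds use the following lemma. Put $\zeta=\min(\mathfrak R_n,p\log n/n)$. Since $\mathfrak R_n\le\psi+\mathfrak R_n^2/\psi$, we have $\zeta\le\psi+\varepsilon^2$.

**Lemma 9.** *Let $\phi_1,\dots,\phi_n$ be $K$-Lipschitz functions on $[-1,1]$ that vanish at $0$. They may be random, provided that $\xi$ is independent of them and the data jointly. For $\kappa>0$, with $s=\tanh(tf/2)$ and $C=C(K,\kappa)$,*
$$\mathbb E\sup_{f,t}\Big\{\frac1n\sum_i\big[\xi_i\phi_i(s(X_i))-\kappa\phi_i(s(X_i))^2\big]-\kappa\psi t^2\Big\}\le C\varepsilon^2,$$
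$$\mathbb E\sup_f\frac1n\sum_i\big[\xi_i\phi_i(f(X_i))-\kappa\phi_i(f(X_i))^2\big]\le C\zeta.$$

*Proof.* Condition on everything except $\xi$. The contraction inequality of Meir & Zhang (2003) says that, for any function $A$ and any $K$-Lipschitz maps $\chi_i$,
$$\mathbb E\sup_\theta\Big\{A(\theta)+\sum_i\xi_i\chi_i(z_i(\theta))\Big\}\le\mathbb E\sup_\theta\Big\{A(\theta)+K\sum_i\xi_iz_i(\theta)\Big\}.$$
Drop the terms $-\kappa\phi_i^2$ and apply this with $z_i=tf(X_i)$. Maximizing over $t$ and averaging over the data bounds the first expectation by $K^2\mathfrak R_n^2/(4\kappa\psi)$. With $z_i=f(X_i)$, the second is at most $K\mathfrak R_n$.

For the bounds in terms of $p$, drop $-\kappa\psi t^2$. Both $\mathcal F$ and $\mathcal S$ have pseudo-dimension at most $p$, since $\tanh$ is increasing. By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $p$ has an $L^1$-net of radius $u$ and size at most $e(p+1)(2e/u)^p$, under any probability measure. So each class has an empirical $1/n$-net of size $N$ with $\log N\le Cp\log n$.

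Passing to the net costs at most $(K+2\kappa K^2)/n$. For a fixed vector $a$, we have $\mathbb E\exp\{2\kappa\sum_i(\xi_ia_i-\kappa a_i^2)\}\le1$. The expected maximum over the net is therefore at most $\log N/(2\kappa n)$. □

We also use symmetrization within a group. Condition on the treatments. Let the group have law $R$, empirical law $R_n$ and size $m$. For functions $a_\theta,h_\theta$ and numbers $c_\theta$,
$$\mathbb E\sup_\theta\{\pm(R_n-R)a_\theta-(R_n+R)h_\theta-2c_\theta\}\le2\,\mathbb E\sup_\theta\Big\{\frac1m\sum_i[\xi_ia_\theta(X_i)-h_\theta(X_i)]-c_\theta\Big\},\tag{7.3}$$
where the sum runs over the group. To see this, replace $R$ by an independent empirical copy using Jensen's inequality, swap paired observations at random, and split the supremum.

Let $\mathcal E_0=\{n_1\ge\pi n/2,\ n_0\ge(1-\pi)n/2\}$. Then $\mathbb P(\mathcal E_0^c)\le C/n$, and $n/m\le C$ on $\mathcal E_0$. We bound the right side of (7.3) on $\mathcal E_0$ by Lemma 9, with $\phi_i=0$ outside the group. All the suprema involved are nonnegative, so the indicator of $\mathcal E_0$ can then be dropped.

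*Proof of Thm. 2.* Take $w$ from Thm. 1. Let $Z=P_nw$, $\tilde W_i=w(X_i)/(n_0Z)$ and $\mathcal E=\mathcal E_0\cap\{|Z-1|\le1/8\}$. Since $0\le w\le B$ and $Pw=1$, we have $\mathbb E[(Z-1)^2;\mathcal E_0]\le C/n$, and so $\mathbb P(\mathcal E^c)\le C/n$. On $\mathcal E$ the vector $\tilde W$ is capped. It therefore belongs to $\mathcal V$ and has $\|\tilde W\|_2^2\le C/n$.

Let $L(f,t)$ be the expression in braces in (2.1), evaluated at $\tilde W$. We have $\ell(\pm tf)=\log(1\pm s)$, and $\log(1+z)\le z-z^2/4$ on $(-1,1]$. Thus
$$L\le Q_n(s-s^2/4)-P_{\tilde W}(s+s^2/4)-\psi t^2/2.$$
Next,
$$-P_{\tilde W}s=-P_n(ws)+(Z-1)P_{\tilde W}s\le-P_n(ws)+10(Z-1)^2+\tfrac1{40}P_{\tilde W}s^2.$$
On $\mathcal E$ we also have $\frac9{40}P_{\tilde W}s^2\ge\frac15P_n(ws^2)$. Hence, on $\mathcal E$,
$$L-10(Z-1)^2\le Q_n(s-s^2/4)-P_n[w(s+s^2/5)]-\psi t^2/2=I_1+I_2+I_3,$$
where
$$\begin{aligned}
I_1&=Qs-P(ws)-\tfrac18P(ws^2)-\psi t^2/6,\\
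I_2&=(Q_n-Q)(s-\tfrac18s^2)-\tfrac18(Q_n+Q)s^2-\psi t^2/6,\\
I_3&=(P-P_n)[w(s+\tfrac{13}{80}s^2)]-\tfrac3{80}(P+P_n)(ws^2)-\psi t^2/6.
\end{aligned}$$

By (3.2) and $\|s\|_\infty\le\min(1,|t|/2)$,
$$I_1\le5\log B/k+2\min(\delta,\delta^2/\psi).$$

For $I_2$, use $\phi_i(z)=z-z^2/8$ on the treated, which satisfies $\phi_i(z)^2\le2z^2$. For $I_3$, use $\phi_i(z)=w(X_i)(z+13z^2/80)$ on the controls, which satisfies $\phi_i(z)^2\le2Bw(X_i)z^2$. Then (7.3) and Lemma 9 give $\mathbb E[\sup_{f,t}I_j;\mathcal E_0]\le C\varepsilon^2$ for $j=2,3$. Altogether,
$$\mathbb E[\mathrm{DD}_\psi^2(\tilde W);\mathcal E]\le CD^2.\tag{7.4}$$
On $\mathcal E$, the objective at $W^*$ exceeds that at $\tilde W$ by at most $1/n$. Off $\mathcal E$, it is at most $2\log2+\lambda$. The result follows. □

*Proof of Thm. 3.* Write $f_0-\hat f=\Gamma f$. When both groups are nonempty, $\hat\tau_{W^*,\hat f}-\tau=U+\Gamma b$, where $b=(Q_n-P_{W^*})f$ and
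$$U=\frac1{n_1}\sum_{i\in\mathcal T_1}\big(Y_i-f_0(X_i)-\tau\big)-\sum_{i\in\mathcal T_0}W_i^*\big(Y_i-f_0(X_i)\big).$$
Because $W^*$ does not use the outcomes, the two sums are centered and uncorrelated given the treatments, and
$$\mathbb E[U^2\mid T_{1:n}]\le\sigma^2/n_1+\sigma^2\,\mathbb E[\|W^*\|_2^2\mid T_{1:n}].$$
Since $|b|\le2$ and $|\tau|\le\sigma$, the event $\mathcal E_0^c$ contributes at most $C/n$ to the mean absolute error.

Fix a nonrandom $t>0$ and let $H(z)=\min(z^2,|z|/t)$. We have
$$\ell(z)=z/2-\log\cosh(z/2)\ge z/2-\tfrac12\min(z^2,|z|).$$
Using the discriminators $\pm tf$ in (2.1) therefore gives
$$|b|\le\frac2t\,\mathrm{DD}_\psi^2(W^*)+t\big[Q_nH(f)+P_{W^*}f^2+\psi\big].\tag{7.5}$$

(a) The bracket is at most $2+\psi$. With $t=D$, Thm. 2 gives $\mathbb E[|b|;\mathcal E_0]\le CD$. It also gives $\mathbb E\|W^*\|_2^2\le CD^2$, so $\mathbb E[|U|;\mathcal E_0]\le CD$. Finally, $D\le C(n^{-1/2}+\mathfrak R_n+k^{-1/2}+\delta)$.

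(b) The cap gives $\|W^*\|_2^2\le2B/n_0$ and $P_{W^*}f^2\le2BP_nf^2$. In particular, $\mathbb E[|U|;\mathcal E_0]\le Cn^{-1/2}$.

It remains to bound $Q_nH(f)$. Applying (3.1) to the single scores $\tanh(\pm h/2)$ gives $Q(|h|>c)\le BP(|h|>c)+2\delta$ for all $h\in\mathcal F$ and $c\ge0$. On $[-1,1]$, the function $H$ increases with $|z|$ and is at most $1/t$. Integrating over its level sets,
$$QH(h)\le B\,PH(h)+2\delta/t\qquad(h\in\mathcal F).\tag{7.6}$$

On $[-1,1]$, $H$ is also $2$-Lipschitz and satisfies $H^2\le H$. Apply (7.3) with $a_\theta=H(h)$, $h_\theta=H(h)/2$ and $c_\theta=0$, and then Lemma 9. This shows that
$$A_1=\sup_{h\in\mathcal F}(Q_n-3Q)H(h)\quad\text{and}\quad A_0=\sup_{h\in\mathcal F}(P-3P_n)H(h)$$
satisfy $\mathbb E[A_j;\mathcal E_0]\le C\zeta$, uniformly in $t$. By (7.6),
$$Q_nH(f)\le9BP_nf^2+3BA_0+A_1+6\delta/t.$$
Substituting in (7.5) and using Thm. 2,
$$\mathbb E[|b|;\mathcal E_0]\le C\Big(\frac{D^2+\lambda/n}t+t(r^2+\psi+\varepsilon^2)+\delta\Big).\tag{7.7}$$
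Minimizing over $t$ completes the proof. □

*Proof of Thm. 4.* Let $f=(f_0-\hat f)/2\in\mathcal F$ and $\nu_i=Y_i-f_0(X_i)$. Since $\hat f$ fits the controls at least as well as $f_0$,
$$\sum_{i\in\mathcal T_0}f(X_i)^2\le-\sum_{i\in\mathcal T_0}\nu_if(X_i).\tag{7.8}$$
The left side is therefore at most $\sup_{h\in\mathcal F}\sum_{i\in\mathcal T_0}[-2\nu_ih(X_i)-h(X_i)^2]$.

Let $\nu_i'$ be independent copies of $\nu_i$ given the covariates and treatments. By Jensen's inequality and symmetry, replacing $-\nu_i$ with $\xi_i(\nu_i-\nu_i')$ can only increase the expected supremum. Also, $|\nu_i-\nu_i'|\le2$. Lemma 9, with $\phi_i(z)=2(1-T_i)(\nu_i-\nu_i')z$ and $\kappa=1/16$, shows that Thm. 3(b) applies with $\Gamma=2$ and $r^2=C\zeta$.

In cases (i) and (ii), we thus have $r^2+\psi+\varepsilon^2+\lambda/n\le C\rho$. The slack contributes $\sqrt\rho\cdot\delta/\sqrt\rho=\delta$ in case (i), and $\sqrt{\rho\delta}\le\rho+\delta$ in case (ii). Both claims follow.

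For case (iii), write $\|h\|^2=\mathbb Eh(X)^2$, let $\|h\|_n^2$ be its sample version, and put $\mathcal F(a)=\{h\in\mathcal F:\|h\|^2\le a\}$. Since $\mathcal F$ is star-shaped, $\mathfrak R_n(\mathcal F(K\rho))\le\sqrt K\rho$ for $K\ge1$. By (7.6) with $t=1$ and $\delta\le\rho$,
$$\|h\|^2\le C\big(\mathbb E[(1-T)h(X)^2]+\rho\big)\qquad(h\in\mathcal F).$$

We use Wainwright (2019, Thm. 14.1). Suppose a star-shaped class is bounded by $1$, and its members of norm at most $u$ have expected Rademacher complexity at most $u^2$. Then, with probability at least $1-c_1e^{-c_2nu^2}$, all its members satisfy $|\|h\|_n^2-\|h\|^2|\le(\|h\|^2+u^2)/2$.

By the preceding two bounds and contraction, this applies to both $\mathcal F$ and $(1-T)\mathcal F$, with $u^2$ a large multiple of $\rho$. As $\rho\ge\log n/n$, outside an event of probability $C/n$ every $h\in\mathcal F$ satisfies
$$\|h\|^2\le C\Big(\frac1n\sum_{i\in\mathcal T_0}h(X_i)^2+\rho\Big),\qquad\|h\|_n^2\le C(\|h\|^2+\rho).\tag{7.9}$$

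When (7.9) holds, the restricted discriminator class lies in the fixed class $\mathcal F(C\rho)$. Compare $W^*$ with the vector $\tilde W$ that the proof of Thm. 2 builds for this fixed class. By (7.4), the restricted distance satisfies $\mathbb E\,\mathrm{DD}_\psi^2(W^*)\le C(\rho+1/k)$.

Let $\Lambda=\sup_{h\in\mathcal F(\rho)}|\frac1n\sum_{i\in\mathcal T_0}\nu_ih(X_i)|$. Symmetrization and the contraction principle give $\mathbb E\Lambda^2\le4\rho^2$. When (7.9) holds, (7.8) and rescaling give
$$\|f\|^2\le C\big(\rho+\Lambda+\Lambda\|f\|/\sqrt\rho\big),\quad\text{so}\quad\|f\|^2\le C(\rho+\Lambda^2/\rho).$$
Hence $\mathbb E\|f\|_n^2\le C\rho$.

Finally, $f/\sqrt{1+\|f\|_n^2/\rho}$ belongs to the restricted class. So (7.5) holds with the $\psi$ in the bracket replaced by $\rho+\|f\|_n^2$. On $\mathcal E_0$ the bracket is then at most $C(\rho+\|f\|_n^2)$. Therefore
$$\mathbb E[|b|;\mathcal E_0]\le C\big((\rho+1/k)/t+t\rho\big).$$
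Minimize over $t$, and bound $U$ as before. □

*Proof of Thm. 5.* We first find $w\in\mathcal D$ that satisfies (3.2) and has $Pw^2\le V_k$. The argument is an entropy increment in the style of Green & Tao (2008).

Start from $w_0=1$. If $w_{j-1}$ violates (3.2) at some $s_j$, let $w_j\in\mathcal D$ be the density of $Q$ with respect to $P$ on $\sigma(s_1,\dots,s_j)$. For $j\le k$, this density exists by strong overlap, and $Pw_j^2\le V_k$. Jensen's inequality and (7.2) give
$$Q\log\frac{w_j}{w_{j-1}}\ge\tfrac15Qs_j-\log P(w_{j-1}e^{s_j/5})>\frac{\log B}k.$$
After $k$ such steps we would have $Q\log w_k>\log B$, which is impossible. So some $w_j$ satisfies (3.2).

The proof of (7.4) applies to this $w$, and its $\tilde W$ is feasible on $\mathcal E$. Put $\gamma_n=\sqrt n\,\varepsilon D$, which tends to zero by hypothesis. By the optimality of $W^*$,
$$n\,\mathbb E[\|W^*\|_2^2;\mathcal E]\le\frac{CnD^2}\lambda+\mathbb E\Big[\frac n{n_0}\frac{P_nw^2}{Z^2};\mathcal E\Big]\le C\gamma_n+\frac{V_k}{1-\pi}+o(1).$$
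The last step holds because the integrand is bounded on $\mathcal E$ and differs from $Pw^2/(1-\pi)$ by $o_p(1)$.

Set $U_n=U\mathbf 1_{\mathcal E}$. The event $\mathcal E$ depends only on the treatments and the control covariates, so the two sums in $U_n$ remain centered and uncorrelated. Together with $\mathbb E[n/n_1;\mathcal E]\le1/\pi+o(1)$, this gives the claims about $U_n$.

By (7.7) with $r\le C\varepsilon$, and since the error is bounded off $\mathcal E$,
$$\sqrt n\,\mathbb E|\Delta_n|\le C\big(\gamma_n+\sqrt{\gamma_n}+n^{-1/2}\big)\to0.\qquad\square$$

The next two proofs use Le Cam's method. Suppose that $\tau=0$ under a null law, and that $\tau$ takes a common value $\Delta$ under finitely many alternatives. Let $L_j$ be their likelihood ratios for one observation. If
$$\operatorname{avg}_{j,l}\big(\mathbb E_0L_jL_l\big)^n\le2,\tag{7.10}$$
then the uniform mixture of the $n$-fold alternatives has chi-square divergence at most $1$ from the null. Its total variation distance is then at most $1/2$, so every estimator has worst-case mean absolute error at least $|\Delta|/4$.

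Unless stated otherwise, $Y(1)=0$, and $Y(0)\in\{\pm1\}$ has mean $f_0(X)$ given $(X,T)$. Thus $\tau=-Qf_0$. The null has $f_0=0$.

*Proof of Thm. 6.* It suffices to obtain each of the four terms separately, and then use the construction for the largest. Let $\theta=\rho/C_0$ with $C_0\ge1$, so that $n\theta\ge1$. Let $N=\lceil e^{n\theta}\rceil$.

*The term $\rho$.* Let $P$ be uniform on $\{\pm1\}^N$, let $m_j=\sqrt\theta\,x_j$, and let $\mathcal M=\{0,m_1,\dots,m_N\}$. The null has $Q=P$. Alternative $j$ has $f_0=m_j$ and $dQ/dP=1+m_j\le2$. Then $|\Delta|=\theta$ and $\mathbb E_0L_jL_l=1+\theta\mathbf 1\{j=l\}$. The left side of (7.10) is at most $1+e^{n\theta}/N\le2$.

*The term $\sqrt{\rho/k}$.* We may assume $k\theta\le1$, since otherwise $\theta\ge\sqrt{\theta/k}$ and the previous construction suffices. Under $P$, let the $N$ coordinates be independent Bernoulli variables with mean $q=1/(4k)$. Let $Q$ be the point mass at the origin. Take $m_j=\sqrt{k\theta}\,(x_j-q)$ and $\mathcal M=\{0,m_1,\dots,m_N\}$.

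Any $k$ members of $\mathcal F$ read at most $2k$ coordinates. These all vanish with $P$-probability at least $1/2$, so strong overlap holds with constants $(2,0)$.

Alternative $j$ has $f_0=m_j$. This gives $\Delta=\frac14\sqrt{\theta/k}$ and
$$\mathbb E_0L_jL_l=1+\tfrac12P(m_jm_l)\le1+\theta\mathbf 1\{j=l\}.$$
So (7.10) holds again.

*The complexity of these two classes.* Under every law used, $|m_j|\le1$ and $\mathbb Em_j(X)^2\le\theta$. Bernstein's inequality, a union bound and integration of the tail give
$$\mathfrak R_n\le C\Big(\sqrt{\theta\log(2N)/n}+\log(2N)/n\Big)\le C\theta.$$
The class $\{tf\}$ is a union of at most $(N+1)^2$ lines. Each line produces at most $2v+1$ threshold patterns on $v$ points. Shattering therefore requires $2^v\le(N+1)^2(2v+1)$, so $p\le Cn\theta$. Taking $C_0$ large gives $\mathfrak R_n\le\rho$ and $p\le n\rho$.

*The term $\delta$.* On $\{0,1\}$, let $P\{1\}=0$, $Q\{1\}=\delta$ and $\mathcal M=\{0,x\}$. The two choices of $f_0$ give the same observed law, and $|\Delta|=\delta$. Here $p=1$ and $\mathfrak R_n\le\sqrt{\delta/n}$.

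*The term $n^{-1/2}$.* Let $P=Q$ and $\mathcal M=\{0\}$. Let $Y(1)\in\{\pm1\}$ have mean $0$ or $n^{-1/2}$. The left side of (7.10) is $(1+1/(2n))^n\le2$. □

*Proof of Thm. 7.* Any $k$ members of $\mathcal F$ depend only on an orthogonal projection of dimension $m\le8k$. Under $Q$, the log likelihood ratio of this projection is distributed as
$$-\frac m2\log(1-\eta)-\frac\eta2\chi_m^2\le\frac{m\eta^2}2+\frac\eta2(m-\chi_m^2).$$
Laurent & Massart (2000) show that $\mathbb P(m-\chi_m^2\ge2\sqrt{mx})\le e^{-x}$. Take $x=\log n$. Outside a set of $Q$-probability $1/n$, the log ratio is at most $1/9+\sqrt8/6<\log2$. This proves the overlap claim.

Let $Z$ be standard normal and $h(z)=\min(|z|,1)-\mathbb E\min(|Z|,1)$. This function is a combination of four ReLU units and a constant. Take the alternatives $f_0(x)=a\,h(u^\top x)$, where $u\in\{\pm d^{-1/2}\}^d$ and $a^2=d/(4n)$. Their common effect satisfies
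$$\Delta=-a\,\mathbb Eh(\sqrt{1-\eta}\,Z)\ge\frac{a\eta}2\,\mathbb E\big[|Z|;|Z|\le1\big]\ge c\sqrt{\frac d{nk\log n}}.$$

The function $h$ is even, centered and bounded by $1$. Its Hermite expansion therefore gives $0\le P[h(u^\top x)h(v^\top x)]\le(u^\top v)^2$. For independent uniform $u$ and $v$, the variable $S=\sqrt d\,u^\top v$ is $1$-sub-Gaussian. So the left side of (7.10) is at most
$$\mathbb E\exp\big\{na^2(u^\top v)^2/2\big\}=\mathbb Ee^{S^2/8}\le(3/4)^{-1/2}<2.\qquad\square$$

*Proof of Prop. 8.* Let $\eta=1/(4\sqrt k)$, $N=\lceil128k\log(4n)\rceil$ and $\mathcal M=\{0,x_1,\dots,x_N\}$ on $[-1,1]^N$. As in the proof of Thm. 6, $p\le C\log n$. Under $P$, let the coordinates be independent signs with mean $\eta$. Let $Q$ be the point mass at the origin.

A sum $G$ of $k$ scores is an odd function of at most $2k$ coordinates. Under fair signs it is nonnegative with probability at least $1/2$. On those coordinates, $P$ is within total variation $\frac12\sqrt{(1+\eta^2)^{2k}-1}\le1/4$ of fair signs. Hence $P(G\ge0)\ge1/4$. Since $G=0$ under $Q$, (3.1) holds with constants $(4,0)$.

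For each $j$, take $Y(1)=0$ and let $Y(0)$ be the $j$th coordinate of $X$. Then $\tau=0$, and the joint law of the covariates, treatments and weights does not depend on $j$.

By Hoeffding's inequality, a control's coordinate average falls below $\eta/2$ with probability at most $e^{-N\eta^2/8}\le1/(4n)$. So, with probability at least $1/2$, this happens to no control and both groups are nonempty. On that event,
$$\frac1N\sum_{j=1}^N\Big|\sum_{i\in\mathcal T_0}W_iX_{ij}\Big|\ge\sum_{i\in\mathcal T_0}W_i\,\frac1N\sum_{j=1}^NX_{ij}\ge\frac\eta2.$$
Some $j$ therefore has mean absolute error at least $\eta/4=1/(16\sqrt k)$. □
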